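\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.25in]{geometry}
\usepackage[round]{natbib}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\nul}{\text{\o}}
\newcommand{\ind}{\operatorname{ind}}
\newcommand{\Ch}{\mathit{Ch}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\D}{\mathcal{D}}

\begin{document}
\title{Stable matching under total unimodularity:\\ a cutoff approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Huang proved that a many-to-one market with strict preferences has a stable matching if the firms' demand type is totally unimodular. We give a short proof from Brouwer's theorem and Cramer's rule. It uses neither Scarf's lemma, nor a continuum market, nor the integrality of a polytope. It also needs total unimodularity only for the changes in a firm's choice caused by one additional available worker.
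\end{abstract}

\section{Introduction}

Since \citet{GS62}, the usual way to obtain a stable matching has been deferred acceptance, which works when firms regard workers as substitutes. With complementarities there may be no stable matching at all. The following market of \citet{CKK19} has none.
\begin{equation}\label{bad}
\begin{aligned}
&f_1:\ \{w_1,w_2\}\succ\emptyset &\qquad& w_1:\ f_1\succ f_2\\
&f_2:\ \{w_1\}\succ\{w_2\}\succ\emptyset && w_2:\ f_2\succ f_1
\end{aligned}
\end{equation}
When $w_1$ becomes available alongside $w_2$, the choice of $f_1$ changes by the vector $(1,1)$ and that of $f_2$ by $(1,-1)$. These vectors have determinant $\pm2$. \citet{H23a} collects all the vectors by which a firm's choice can change as its available set grows, and calls them the \emph{demand type}. His main theorem says that a stable matching exists if the demand type is totally unimodular.

This paper gives a direct proof of that theorem. Let each worker $w$ apply to the first $p_w$ options on her list, and let each firm choose among its applicants. If every worker is chosen exactly once, the choices form a stable matching. Now interpolate total demand piecewise linearly between the integer vectors $p$. Raising one $p_w$ by one sends one more applicant to one firm, so the slopes of the interpolation are vectors of the demand type, unit vectors, or zero. Each linear piece therefore has determinant $0$ or $\pm1$. Brouwer's theorem shows that demand equals supply on some piece with nonzero determinant, and by Cramer's rule this happens at an integer point.

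The argument adds only one worker at a time, so it proves the theorem under a strictly weaker hypothesis. Unlike the original hypothesis, the weaker one holds in every college admission market; see Section \ref{Sec_App}.

\subsection{Related literature}

The earlier approaches known to us first quote the existence of a stable fractional matching and then appeal to the integrality of a polytope. \citet{H23a} takes the first step from \citet{CKK19} and the second from \citet{HK56}. \citet{H22} generalizes the second step to balanced matrices. \citet{H23b} obtains the first step from the lemma of \citet{S67}, with a tie-breaking device of \citet{K10}. Scarf's lemma plays the same role in hypergraph matching \citep{AF03,BCS25}. Section \ref{Sec_rel} compares these arguments with ours.

Our tools are classical. The description of stable matchings by thresholds goes back at least to \citet{A00}. \citet{AL16} treat colleges' cutoffs as market-clearing prices, and \citet{GSV22} describe stable marriages as the zeros of a function of one side's utilities. Our interpolation is the extension of \citet{L83}, which is affine on the simplices of \citet{F42}. Lemma \ref{lma_onto} is an instance of the Poincar\'e--Miranda theorem \citep{M40}, and we include the usual derivation. \citet{IMT05} apply Brouwer's theorem to a piecewise linear extension to find integer fixed points, using a sign condition where we use determinants. That unimodularity yields equilibria with indivisible goods and money is due to \citet{DKM01} and \citet{BK19}; the latter introduced demand types. Our contribution is the observation that, in workers' cutoffs, Huang's condition controls the Jacobian of interpolated demand, so that no rounding step is needed.

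\citet{C26} shows that finding a stable matching in a unimodular hypergraph is PPAD-complete. This is the case of Huang's theorem in which each firm has one acceptable set. Hence no polynomial-time procedure can replace the fixed-point argument unless all PPAD problems are solvable in polynomial time.

Section \ref{Sec_M} states the model and the theorem, Section \ref{Sec_method} sets out the method, and Section \ref{Sec_App} illustrates the weaker hypothesis. The proofs are in the Appendix.

\section{Model}\label{Sec_M}

\subsection{Preliminaries}

We use the model of \citet{H23a}. Let $F$ be a finite set of firms and $W$ a set of $n\geq1$ workers. Put $\widetilde F=F\cup\{\nul\}$, where the null firm $\nul$ stands for unemployment. Worker $w$ ranks $\widetilde F$ by a strict linear order $\succ_w$, and firm $f\in F$ ranks the subsets of $W$ by a strict linear order $\succ_f$. The corresponding weak orders are $\succeq_w$ and $\succeq_f$. For $S\subseteq W$, let $\Ch_f(S)$ be the $\succ_f$-best subset of $S$, and put $\Ch_{\nul}(S)=S$.

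A \textbf{matching} $\mu$ gives each worker $w$ an employer $\mu(w)\in\widetilde F$. We write $\mu(f)$ for the set of workers employed by $f$.

\begin{definition}
A matching $\mu$ is \textbf{stable} if
\begin{description}
\item[(i)] $\mu(w)\succeq_w\nul$ for each $w\in W$, and $\Ch_f(\mu(f))=\mu(f)$ for each $f\in F$;
\item[(ii)] no $f\in F$ and $S\subseteq W$ satisfy both $S\succ_f\mu(f)$ and $f\succeq_w\mu(w)$ for all $w\in S$.
\end{description}
\end{definition}

\subsection{Demand type}

Write $\ind(S)$ for the indicator vector of $S\subseteq W$, and put $\mathbf e_w=\ind(\{w\})$ and $\one=\ind(W)$.

\begin{definition}
The firms' \textbf{demand type} $\D$ is the set of nonzero vectors
\[
\ind(\Ch_f(S))-\ind(\Ch_f(S')),\qquad f\in F,\quad S'\subset S\subseteq W.
\]
Their \textbf{marginal demand type} $\D'\subseteq\D$ consists of those that arise with $|S\setminus S'|=1$.\footnote{Definition 4 in the arXiv version of \citet{H23a} prints $\{0,1\}^W$ for the range of these vectors. The examples and proofs there show that $\{-1,0,1\}^W$ is meant.}
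\end{definition}

A finite set of vectors is \textbf{totally unimodular} if all minors of the matrix having them as columns lie in $\{-1,0,1\}$. This property passes to subsets.

\subsection{Existence theorem}

\begin{theorem}\label{thm_main}
If the marginal demand type $\D'$ is totally unimodular, then the market has a stable matching. In particular, it has one if $\D$ is totally unimodular.
\end{theorem}

The second sentence is Theorem 1 of \citet{H23a}. Example 2 of that paper shows that the first sentence covers more markets.

\begin{example}\label{exam_strict}
Let $f_1$ have the preference $\{w_1,w_2\}\succ\{w_1\}\succ\{w_2\}\succ\emptyset$, and let $f_2$ have $\{w_1\}\succ\{w_2\}\succ\emptyset$. Then $\D$ contains $(1,1)$ and $(1,-1)$, so it is not totally unimodular. The set $\D'=\{(1,0),(0,1),(1,-1)\}$ is totally unimodular.
\end{example}

Apart from elementary linear algebra, the proof quotes only the theorem of \citet{B11}: every continuous map from a nonempty compact convex subset of $\mathbb R^n$ to itself has a fixed point.

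\section{Method}\label{Sec_method}

The three lemmata of this section hold in every market. Total unimodularity is used once, at the end of the proof.

\subsection{Cutoffs}

Let $r_w(f)$ be the position of $f\in\widetilde F$ on the list of worker $w$, her favorite having position $1$. Put $k_w=r_w(\nul)\geq1$ and $K=\prod_{w\in W}[0,k_w]$. A \textbf{cutoff vector} is an integer point $p\in K$. The set of applicants to $f\in\widetilde F$ and the total demand at $p$ are
\[
A_f(p)=\{w\in W\mid r_w(f)\leq p_w\},\qquad
d(p)=\sum_{f\in\widetilde F}\ind\bigl(\Ch_f(A_f(p))\bigr).
\]

\begin{lemma}\label{lma_clear}
If $p$ is a cutoff vector with $d(p)=\one$, then $\mu(f)=\Ch_f(A_f(p))$, $f\in\widetilde F$, defines a stable matching.
\end{lemma}

We need two properties of $d$. A worker who applies nowhere is not chosen, and one who applies to $\nul$ is chosen by $\nul$. Thus
\begin{equation}\label{boundary}
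d_w(p)=0\ \text{ if }p_w=0,\qquad d_w(p)\geq1\ \text{ if }p_w=k_w.
\end{equation}
Raising $p_w$ by one adds $w$ to the applicants of exactly one member of $\widetilde F$ and changes no other application. Thus
\begin{equation}\label{step}
d(p+\mathbf e_w)-d(p)\in\D'\cup\{\mathbf 0,\mathbf e_w\}\qquad\text{if }p_w<k_w.
\end{equation}

\subsection{Interpolated demand}

For $x\in K$ define
\[
\widehat d(x)=\int_{[0,1)}d\bigl(\lfloor x+\theta\one\rfloor\bigr)\,\mathrm d\theta,
\]
where the floor is taken in each coordinate. The point $\lfloor x+\theta\one\rfloor$ lies in $K$ and agrees with $x$ in every coordinate in which $x$ is an integer. Hence $\widehat d=d$ at cutoff vectors, and $\widehat d$ satisfies (\ref{boundary}) on all of $K$.

\begin{lemma}\label{lma_affine}
The box $K$ is the union of finitely many closed simplices, on each of which
\[
\widehat d(x)=d(p)+\Delta(x-p)
\]
for some cutoff vector $p$ and some square matrix $\Delta$ with columns $\Delta_w\in\D'\cup\{\mathbf 0,\mathbf e_w\}$, $w\in W$. In particular, $\widehat d$ is continuous.
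\end{lemma}

\begin{lemma}\label{lma_onto}
The image $\widehat d(K)$ contains the open cube $(0,1)^W$.
\end{lemma}

Call a simplex of Lemma \ref{lma_affine} \textbf{nonsingular} if $\det\Delta\neq0$. The other simplices have flat images, so they are not needed to cover the cube. Therefore $\widehat d(x)=\one$ has a solution in a nonsingular simplex, and total unimodularity makes that solution integral. Section \ref{Sec_proof} gives the details.

\subsection{Illustrative example}

\begin{example}
In market (\ref{bad}) both workers rank $\nul$ last, so $K=[0,3]^2$. At $p=(1,1)$ each worker applies to her favorite firm only, and $d(p)=(0,1)$. For $t\in[0,1]^2$ we have
\[
\widehat d(p+t)=(0,1)+t_1(1,-1)+t_2(1,1).
\]
The determinant is $2$, and demand equals $\one$ at the fractional point $t=(\frac12,\frac12)$.

Now let $f_2$ rank $\{w_1,w_2\}$ first, leaving the rest of its list unchanged. Then
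\[
\widehat d(p+t)=(0,1)+t_1(1,0)+t_2(1,1).
\]
The determinant is $1$ and the solution is $t=(1,0)$. The cutoff vector $(2,1)$ gives the stable matching in which $f_2$ employs both workers.

Finally, let $\{w_1,w_2\}$ be the only acceptable set of $f_2$. Then $\D=\{(1,1)\}$ is totally unimodular, but $\widehat d(p+t)=(t_1+t_2)(1,1)$ equals $\one$ along a whole segment. This is why the proof discards singular simplices. The endpoint $(2,1)$ survives, since it also lies in the nonsingular simplex with vertices $(2,0)$, $(2,1)$, $(3,1)$.
\end{example}

\subsection{Relation to the fractional methods}\label{Sec_rel}

The original proof builds choice functions over divisible workers, verifies their continuity and a revealed preference property, and applies the existence theorem of \citet{CKK19}. It then shows that three kinds of transformations preserve stability, encodes them in a linear system, proves that system unimodular, and applies the Hoffman--Kruskal theorem.

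The shortest alternative that we can assemble from the literature uses Scarf's lemma as in \citet{H23b}. It has one variable for each pair of a firm and an acceptable set, and it refines the workers' preferences to rank these pairs. Scarf's lemma, which needs its own pivoting or fixed-point proof, supplies a stable fractional matching. One must then show that any two sets used by the same firm differ by a vector in $\pm\D$, transfer unimodularity to the system with rows for both firms and workers, and conclude that a vertex is integral.

The present proof has one variable per worker and quotes no existence theorem for fractional matchings or cores. Preferences are not refined, and no polytope of matchings appears. The link with the demand type is (\ref{step}), which is immediate from the definition. The fractional methods also yield the balancedness and concavity theorems of \citet{H22,H23b}, which we do not reprove.

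\section{Application}\label{Sec_App}

Suppose $W$ is partitioned into two occupations $W_1$ and $W_2$, say doctors and nurses. Each firm has a quota $q$ and, for each occupation, a ranked list of the workers it would accept. Let $n_i(S)$ be the number of workers in $S\cap W_i$ on its list. The firm \textbf{hires separately} if, for every $S$ and $i=1,2$, it chooses the best $\min\{q,n_i(S)\}$ of these workers. It \textbf{hires in pairs} if instead it chooses the best $\min\{q,n_1(S),n_2(S)\}$ of them.

\begin{theorem}\label{thm_app}
If each firm hires either separately or in pairs, then $\D'$ is totally unimodular. Hence a stable matching exists.
\end{theorem}

Separate hiring with $W_2=\emptyset$ is the college admission model, in which $\D$ need not be totally unimodular by Example \ref{exam_strict}. Hiring in pairs adds complementarities. We do not claim existence in this class as new: it follows the pattern of substitutes within groups and complements across groups studied by \citet{SY06} and \citet{O08}. The point is that one determinant condition covers both these markets and Huang's.

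\section{Appendix}

\subsection{Proofs of the lemmata}

\begin{proof}[Proof of Lemma \ref{lma_clear}]
Since $d(p)=\one$, each worker lies in exactly one set $\mu(f)$, so $\mu$ is a matching. Each worker applies to her employer, so $r_w(\mu(w))\leq p_w\leq k_w$ and $\mu(w)\succeq_w\nul$. Let $f\in F$, and suppose $f\succeq_w\mu(w)$ for all $w\in S$. Then $S\subseteq A_f(p)$, and hence $\mu(f)\succeq_f S$. This proves (ii). Applied to the subsets $S$ of $\mu(f)$, it also gives $\Ch_f(\mu(f))=\mu(f)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lma_affine}]
Take a cutoff vector $p$ with $p+\one\in K$ and an ordering $w_1,\ldots,w_n$ of $W$. As these vary, the simplices
\[
\sigma=\{p+t\mid 1\geq t_{w_1}\geq\cdots\geq t_{w_n}\geq0\}
\]
cover $K$. Put $p^0=p$, $p^i=p^{i-1}+\mathbf e_{w_i}$, and $\Delta_{w_i}=d(p^i)-d(p^{i-1})$. By (\ref{step}), these columns have the stated form.

Let $x=p+t\in\sigma$ and $\theta\in[0,1)$. Coordinate $w$ of $\lfloor x+\theta\one\rfloor$ is $p_w+1$ if $\theta\geq1-t_w$, and $p_w$ otherwise. The workers of the first kind form an initial segment of the ordering, so $\lfloor x+\theta\one\rfloor$ is one of the points $p^i$. Telescoping gives
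\[
d\bigl(\lfloor x+\theta\one\rfloor\bigr)=d(p)+\sum_{w:\ \theta\geq1-t_w}\Delta_w.
\]
Integrating over $\theta$ yields $\widehat d(x)=d(p)+\sum_w t_w\Delta_w$. Being affine on each of finitely many closed sets that cover $K$, the map $\widehat d$ is continuous.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lma_onto}]
Fix $b\in(0,1)^W$. By Brouwer's theorem, the continuous map $g:K\to K$ given by
\[
g_w(x)=\min\bigl\{k_w,\ \max\{0,\ x_w+b_w-\widehat d_w(x)\}\bigr\}
\]
has a fixed point $x$. Since $\widehat d$ satisfies (\ref{boundary}), $x_w=0$ would give $g_w(x)>0$, and $x_w=k_w$ would give $g_w(x)<k_w$. Thus $0<g_w(x)=x_w<k_w$ for every $w$. No truncation occurs, so $\widehat d(x)=b$.
\end{proof}

\subsection{Proof of Theorem \ref{thm_main}}\label{Sec_proof}

Let $U$ be the union of the images under $\widehat d$ of the nonsingular simplices. It is compact. The images of the other simplices lie in finitely many hyperplanes. By Lemma \ref{lma_onto}, $U$ contains every point of $(0,1)^W$ outside these hyperplanes. Such points are dense in $[0,1]^W$, so $\one\in U$. Hence some $x\in K$ satisfies
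\[
\one=\widehat d(x)=d(p)+\Delta(x-p),
\]
with $p$ and $\Delta$ as in Lemma \ref{lma_affine} and $\det\Delta\neq0$.

The columns of $\Delta$ are distinct and nonzero, and each is a unit vector or a member of $\D'$. Expanding along the unit columns shows that $\det\Delta$ is, up to sign, either $1$ or a minor of the matrix of $\D'$. So $\det\Delta=\pm1$. By Cramer's rule, $x=p+\Delta^{-1}(\one-d(p))$ is an integer vector. Thus $x$ is a cutoff vector with $d(x)=\widehat d(x)=\one$, and Lemma \ref{lma_clear} gives a stable matching. The second assertion follows from $\D'\subseteq\D$. \qed

\subsection{Proof of Theorem \ref{thm_app}}

Add a worker $w\in W_i$ to a firm's available set $S$. If the number it hires from $W_i$ stays the same, its choice changes by $\mathbf 0$ or by $\mathbf e_w-\mathbf e_v$ with $v\in W_i$. Otherwise that number rises from $n_i(S)$ to $n_i(S)+1$, and nobody is dismissed. The change is then $\mathbf e_w$ under separate hiring, and $\mathbf e_w+\mathbf e_v$ with $v\notin W_i$ under hiring in pairs.

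Multiply the rows indexed by $W_2$ in the matrix of $\D'$ by $-1$, which changes minors only in sign. Each column now has at most one entry $1$, at most one entry $-1$, and zeros elsewhere. Every such matrix is totally unimodular \citep[Section 19.3]{S86}. Theorem \ref{thm_main} completes the proof. \qed

\end{document}
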